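# The Cost of the Control Qubit: Optimal Memory–Query Trade-offs for Comparing Quantum Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized Schatten 2-distance between two $n$-qubit unitaries can be estimated with a number of queries independent of $n$, provided that the unitaries can be controlled by a clean qubit. We determine the cost when they can only be applied, without control or inversion. We allow $n+k$ qubits ($0\le k\le n$), unlimited classical memory, and arbitrary adaptive coherent processing between queries. Constant precision then takes $\Theta(\min\{2^{n/2},2^{n-k}\})$ queries, and no nontrivial basis-independent similarity measure is cheaper. The reason is that a fixed random unitary looks like pure noise to such algorithms: with $T\ge2$ queries, the best advantage in telling it from the completely depolarizing channel is $\Theta(\min\{1,T(T+2^k)/2^n\})$. The proof rests on a new monogamy inequality for entanglement negativity. As applications, we settle the sample complexity of purity testing with persistent quantum memory, show that removing control from a black box requires linear extra space, and prove exponential lower bounds for verifying square roots and detecting time-reversal symmetry.

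## 1 Introduction

Circuit learning, calibration and benchmarking all need a way to measure how close two quantum operations are. Chen, Miyahara, Bouchard and Roychowdhury [1] asked for a similarity measure that can be estimated efficiently on small hardware. They proposed the normalized Schatten 2-norm of the difference, estimated it by a Hadamard test on $n+1$ qubits, and used it as a loss function for learning circuits and their square roots.

Their method needs controlled versions of the operations. These are easy to build from a gate list, but an uncharacterized device or a natural process can usually only be run forward. Control can be removed from any problem that ignores global phases, as shown by Sheridan, Maslov and Mosca [2] and by Tang and Wright [3]. Both constructions add at least $n$ qubits, and so does the swap test. This leaves a basic question: *can any meaningful similarity between two black boxes be estimated efficiently without doubling the machine?*

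Existing lower bounds do not answer it. Aharonov, Cotler and Qi [4] proved that exponentially many queries are needed to tell a fixed random unitary from noise, or to identify its symmetry class, when everything is measured after each query. These bounds were strengthened and extended in [5, 6, 7], still with no quantum information kept between queries. Yet even a machine without ancillas can feed the output of one query into the next. Sequential strategies with few ancillas have been analyzed for Pauli channel estimation [8]. For the tasks above, we know of no superpolynomial lower bound that covers them.

Even the simpler problem for states was not settled. Chen, Gong and Ye [9] showed that purity testing with $k$ memory qubits takes $\Theta(\min\{2^{n/2},2^{n-k}\})$ copies if the memory is cleared after every second copy; see [10, 11] for the dependence on precision. Lower bounds with persistent memory are known for estimating many observables [5, 12]. For purity testing with persistent memory, Arunachalam and Schatzki [13] recently obtained $2^{\Omega(n-k)}$.

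We answer the question with no restriction on coherence or adaptivity (Table 1). The first $n/2$ ancillas do not help, and polynomially many queries suffice only when $k\ge n-O(\log n)$. The lower bound holds for every nontrivial similarity measure that is independent of the output basis. In this sense the single control qubit of [1] is worth $n$ ordinary qubits.

| Available operations | Qubits | Queries |
|---|---|---|
| controlled $U$, controlled $V$ | $n+1$ | $O(1)$, by the Hadamard test [1] |
| $U^\dagger$, $V$ | $n$ | $O(1)$, by applying $U^\dagger V$ |
| $U$, $V$ | $2n$ | $O(1)$, by the swap test |
| $U$, $V$ | $n+k$ | $\Theta(\min\{2^{n/2},2^{n-k}\})$, this paper |

*Table 1. Estimating the normalized Schatten 2-distance, minimized over global phase, to constant precision.*

In the proof, a new query is correlated with each of the $t$ earlier ones through a partially transposed operator, whose norm can be as large as the memory dimension $K=2^k$. The triangle inequality bounds the sum of these operators by $Kt$, which yields only $\Omega(2^{(n-k)/2})$ queries. We show that the sum has norm at most $K+3t/2$, because the memory cannot be strongly entangled with many earlier queries at once.

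Section 2 defines the model, and Section 3 proves the monogamy inequality. Section 4 uses it to compare a random unitary with noise. Section 5 derives the complexity of similarity estimation, and Section 6 gives applications to learning and testing.

## 2 Background and Notations

Throughout, $N=2^n$ and $K=2^k$, with $n\ge1$ and $0\le k\le n$. We set
$$T_*=\min\{\sqrt N,\;N/K\}.$$
The operator norm is $\|\cdot\|$, and a contraction is an operator of norm at most $1$. We write $\top$ for transposition, $\top_X$ for transposition of a system $X$ alone, and $\mathsf S_{XY}$ for the swap of two systems. Identity factors are often omitted.

The normalized Schatten 2-norm is $\|A\|_{S_2}=\sqrt{\operatorname{Tr}(AA^\dagger)/N}$. Uncontrolled queries do not reveal global phases, so we compare unitaries by
$$d(U,V)=\min_\varphi\|U-e^{i\varphi}V\|_{S_2}=\sqrt{2-2\sqrt{f(U,V)}},\qquad f(U,V)=\frac{|\operatorname{Tr}U^\dagger V|^2}{N^2}.$$
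For a uniformly random pure state $\psi$,
$$\mathbb E_\psi|\langle\psi|U^\dagger V|\psi\rangle|^2=\frac{Nf(U,V)+1}{N+1}.\tag{1}$$
With controlled queries, one can prepare $(|0\rangle U|x\rangle+|1\rangle V|x\rangle)/\sqrt2$ for a random basis state $x$. Measuring $\sigma_x$ or $\sigma_y$ on the first qubit estimates $\operatorname{Tr}(U^\dagger V)/N$. This form of the test in [1] uses no inverses.

The completely depolarizing channel is $\mathcal D(\rho)=\operatorname{Tr}(\rho)I/N$. It describes a box that applies a fresh Haar-random unitary at every call.

**Definition 1.** A **$(K,T)$-algorithm** has a query register $X$ of dimension $N$, a memory $M$ of dimension $K$, and an unbounded classical transcript. It makes $T$ queries, each of which applies one of the given black boxes to $X$. Before, between and after the queries, it applies arbitrary quantum instruments to $XM$ and appends their outcomes to the transcript. Each instrument, each choice of box, and the final answer may depend on the transcript so far.

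Neither register ever has to be measured or reset, and the instruments may use any temporary workspace. The model therefore includes all algorithms on $n+k$ qubits. An algorithm that stops early is padded with dummy queries. We write sums over outcomes; for continuous outcomes they are read as integrals.

**Definition 2.** A real function $\mu$ of two unitaries is **output-invariant** if $\mu(WU,WV)=\mu(U,V)$ for every unitary $W$.

Examples include $d$, $f$, all Schatten distances, the diamond distance, and the indicator of the pure-state $(\delta,\epsilon)$-similarity of [1].

## 3 A Monogamy Inequality for Partial Transposes

Let $\Gamma$ denote transposition of $M$ alone. It commutes with taking adjoints. We need two further properties, the first of which is classical [14].

**Lemma 1.** *Let $Q$ act on $MB$ and $Q'$ on $MB'$, where $B$ and $B'$ are different systems. Then*
$$\|Q^\Gamma\|\le K\|Q\|\qquad\text{and}\qquad Q^\Gamma Q'^\Gamma=(Q'Q)^\Gamma .$$

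*Proof.* Write $Q=\sum_{i,j}|i\rangle\langle j|\otimes Q_{ij}$, with indices in $\mathbb Z_K$. Then
$$Q^\Gamma=\sum_{l\in\mathbb Z_K}\Big(\sum_i|i+l\rangle\langle i|\otimes Q_{i,i+l}\Big).$$
Each inner sum is a cyclic shift times a block-diagonal matrix, so its norm is at most $\|Q\|$.

The $(j,l)$ block of $Q^\Gamma Q'^\Gamma$ is $\sum_iQ_{ij}Q'_{li}$, and that of $(Q'Q)^\Gamma$ is $\sum_iQ'_{li}Q_{ij}$. They agree because the factors act on different systems. ∎

A product of two such partially transposed contractions thus has norm at most $K$, rather than $K^2$. It is also again a partially transposed contraction, which makes an induction possible.

**Theorem 1.** *Let $E,B_1,\dots,B_t$ be systems of arbitrary finite dimensions. For each $s$, let $W_s$ be a contraction on $E$ and $Q_s$ a contraction on $MB_s$. Then*
$$\Big\|\sum_{s=1}^tW_s\otimes Q_s^\Gamma\Big\|\le K+\frac{3t}2.\tag{2}$$
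*In particular, every state $\rho$ of $MB_1\cdots B_t$ satisfies*
$$\sum_{s=1}^t\big\|\rho_{MB_s}^\Gamma\big\|_1\le K+\frac{3t}2.\tag{3}$$

*Proof.* We use strong induction on $t$, for all choices of systems at once. The case $t=0$ is trivial. Let $t\ge1$, put $C_s=Q_s^\Gamma$, and let $H$ be the sum in (2). By Lemma 1,
$$H^\dagger H=\sum_sW_s^\dagger W_s\otimes C_s^\dagger C_s+\sum_{r\ne s}W_r^\dagger W_s\otimes(Q_sQ_r^\dagger)^\Gamma .$$

The first sum has norm at most $\|\sum_sC_s^\dagger C_s\|$, which equals the norm of the block matrix $(C_rC_s^\dagger)_{r,s}$. By Lemma 1, its diagonal blocks have norm at most $K^2$ and its other blocks have norm at most $K$. Its norm is therefore at most $K^2+(t-1)K$.

In the second sum, group the ordered pairs $(r,s)$ by the value of $r+s$ modulo $t$ and by whether $r<s$. There are at most $2t$ groups. Within a group, each index determines its partner, so the pairs are disjoint and there are at most $t/2$ of them. Regard each pair $B_rB_s$ as a single system. The sum over the group then has the form (2), with contractions $W_r^\dagger W_s$ and $Q_sQ_r^\dagger$. By induction its norm is at most $K+3t/4$. Hence
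$$\|H\|^2\le K^2+(t-1)K+2t\Big(K+\frac{3t}4\Big)\le\Big(K+\frac{3t}2\Big)^2 .$$

For (3), take $E$ trivial and let $Q_s$ be the sign of $\rho^\Gamma_{MB_s}$, so that $\operatorname{Tr}(\rho Q_s^\Gamma)=\|\rho^\Gamma_{MB_s}\|_1$. ∎

The bound is optimal apart from the coefficient of $t$: if $M$ is maximally entangled with $B_1$, the left side of (3) is $K+t-1$. The special case of (2) in which $E$ is trivial and each $Q_s$ is a swap is the familiar limit on cloning, or singlet monogamy [15]. Since $\|\rho^\Gamma\|_1$ is one plus twice the negativity, (3) is a monogamy inequality for negativity. It differs from the three-party inequality for squared negativity conjectured in [16] and proved in [17].

## 4 Distinguishing a Random Unitary from Noise with Bounded Memory

We first replace the Haar-random unitary $U$ by an $N\times N$ matrix $G$ with independent centered circular complex Gaussian entries of variance $1/N$. Put
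$$c_t=\prod_{j=0}^{t-1}\Big(1+\frac jN\Big).$$
Below, a *form of degree $t$* is a homogeneous polynomial of degree $t$ in the entries of a matrix, not involving their conjugates. The next lemma is a version of the approximate orthogonality of permutations [18]. We include a proof.

**Lemma 2.** *Every form $g$ of degree $t$ satisfies $\mathbb E|g(G)|^2\le c_t\,\mathbb E|g(U)|^2$.*

*Proof.* For a random matrix $Z$, let $\Omega_Z\succeq0$ be the Choi matrix of the map $\mathcal T_Z(Y)=\mathbb E\,Z^{\otimes t}YZ^{\dagger\otimes t}$. Then $\mathbb E|g(Z)|^2=\langle w|\Omega_Z|w\rangle$, where $w$ is the conjugated coefficient vector of $g$. It suffices to show that $\Omega_G\preceq c_t\Omega_U$.

Let permutations $\pi$ act on the factors of $(\mathbb C^N)^{\otimes t}$. Wick's formula gives
$$N^t\,\mathcal T_G(Y)=\sum_\pi\operatorname{Tr}(\pi^{-1}Y)\,\pi .$$
By Schur–Weyl duality, $\mathcal T_U$ is the orthogonal projection onto the span of the permutations. Let $C=\sum_\pi\operatorname{Tr}(\pi)\pi$. Then $N^t\mathcal T_G(Y)=C\,\mathcal T_U(Y)$: both sides equal $CY$ when $Y$ is a permutation, and both vanish when $Y$ is orthogonal to all permutations.

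Thus $N^t\Omega_G=(C\otimes I)\Omega_U$. The two factors on the right and their product are Hermitian, so the factors commute. Finally,
$$\|C\|\le\sum_\pi\operatorname{Tr}\pi=N(N+1)\cdots(N+t-1)=N^tc_t.\qquad∎$$

We next describe the effect of one Gaussian query. Let $v$ be a form of degree $t$ with values in $XM$, written as
$$v(G)=\sum_{a,b\in[N]^t}G_{b_1a_1}\cdots G_{b_ta_t}\;v_{a,b},$$
with coefficients invariant under permutations of the pairs $(a_s,b_s)$. Introduce $N$-dimensional systems $A_s,B_s$, and define the *coefficient state* of $v$ by
$$|\Psi\rangle=\sqrt{t!/N^t}\,\sum_{a,b}v_{a,b}\otimes|a\rangle_{A_1\cdots A_t}|b\rangle_{B_1\cdots B_t}.$$
This is the usual bosonic representation of Gaussian polynomials, and it resembles the path recording of Ma and Huang [19]. By Wick's formula, $\mathbb E\langle v|O|v\rangle=\langle\Psi|O|\Psi\rangle$ for every operator $O$ on $XM$.

Form $\widetilde\Psi$ from $\Psi$ by renaming $X$ as $A_{t+1}$ and appending $|\Phi\rangle=N^{-1/2}\sum_y|y\rangle_X|y\rangle_{B_{t+1}}$. Since $G=\sum_{x,y}G_{yx}|y\rangle\langle x|$, the coefficient state of $(G\otimes I)v$ is
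$$\Psi'=\sqrt{t+1}\;\Pi\widetilde\Psi,$$
where $\Pi$ is the projector that symmetrizes the $t+1$ pairs $A_sB_s$. The vector $\widetilde\Psi$ is already symmetric in the first $t$ pairs. Hence, for every $O$ that commutes with $\Pi$,
$$\langle\Psi'|O|\Psi'\rangle=\langle\widetilde\Psi|\,O\Big(I+\sum_{s=1}^t\mathsf S_{B_sB_{t+1}}\mathsf S_{A_sA_{t+1}}\Big)|\widetilde\Psi\rangle.\tag{4}$$
If $Q$ does not act on the systems $B_1,\dots,B_{t+1}$, expanding $\Phi$ gives
$$\langle\Phi|Q|\Phi\rangle=\frac{\operatorname{Tr}_XQ}N,\qquad\langle\Phi|Q\,\mathsf S_{B_sB_{t+1}}|\Phi\rangle=\frac{(Q^{\top_X})_{X\to B_s}}N,\tag{5}$$
where $X\to B_s$ means that the operator acts on $B_s$ in place of $X$.

**Lemma 3.** *Let $v$ be a form of degree $t$ with values in $XM$. Let $0\preceq Q\preceq I$ act on $XM$, and put $\bar Q=I_X\otimes\operatorname{Tr}_X(Q)/N$. Then, with $G$ acting on $X$,*
$$\Big|\mathbb E\langle v|G^\dagger QG|v\rangle-\mathbb E\langle v|\bar Q|v\rangle\Big|\le\frac{2K+5t}{4N}\,\mathbb E\|v\|^2 .$$
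*The left side is zero if $t=0$. Both claims also hold with $G^\dagger QG$ replaced by $(G^\top)^\dagger QG^\top$.*

*Proof.* Apply (4) and (5) with $O=Q$, and note that $Q^{\top_X}=(Q^\top)^\Gamma$. The identity term gives $\mathbb E\langle v|\bar Q|v\rangle$. The difference is therefore
$$\frac1N\langle\Psi|\sum_{s=1}^t\mathsf S_{A_sX}\otimes(Q^\top)^\Gamma_{B_sM}\,|\Psi\rangle .$$
Write $Q^\top=(I+Q')/2$, where $Q'$ is a contraction. The part coming from $I$ has norm at most $t/2$. By Theorem 1 with $E=XA_1\cdots A_t$, the part coming from $Q'$ has norm at most $(K+3t/2)/2$. This proves the bound, since $\|\Psi\|^2=\mathbb E\|v\|^2$.

For the last claim, substitute $G^\top$ for $G$. This preserves the distribution of $G$ and the degree of $v$. ∎

**Theorem 2.** *Let $p_{\mathrm{Haar}}$ be the acceptance probability of a $(K,T)$-algorithm with boxes $U$ and $U^\top$, averaged over a Haar-random $U$ that is fixed for the whole run. Let $p_{\mathcal D}$ be its acceptance probability when both boxes are $\mathcal D$. Then, for $T\ge1$,*
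$$|p_{\mathrm{Haar}}-p_{\mathcal D}|\le\frac{(T-1)(K+3T)}{2N}.\tag{6}$$
*Conversely, for every $T\ge2$, some $(K,T)$-algorithm that queries only $U$ achieves a difference of $\Omega(\min\{1,T(K+T)/N\})$.*

*Proof.* Refine every instrument so that each outcome has one Kraus operator. The algorithm can ignore the added information.

For a matrix $Z$, let $p_t(Z)$ be the expression for the acceptance probability when the first $t$ queries apply $Z$ or $Z^\top$, as requested, and all later queries apply $\mathcal D$. It is a sum of squared moduli of forms of degree $t$, and it is a true probability when $Z$ is unitary. Put $q_t=\mathbb E\,p_t(G)/c_t$. By Lemma 2,
$$q_0=p_{\mathcal D},\qquad0\le q_t\le1,\qquad q_T\le p_{\mathrm{Haar}}.$$

Fix $t<T$, and let $h$ range over the transcripts just before query $t+1$. The unnormalized state $v_h(Z)$ of $XM$ is a form of degree $t$. For unitary $Z$ we have $\sum_h\|v_h(Z)\|^2=1$, so Lemma 2 gives
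$$\sum_h\mathbb E\|v_h(G)\|^2\le c_t.\tag{7}$$

Let $Q_h$ be the acceptance operator of the part of the algorithm after query $t+1$, with all later queries answered by $\mathcal D$. It satisfies $0\preceq Q_h\preceq I$ and does not depend on $Z$. If $Z_h\in\{Z,Z^\top\}$ is the box selected by $h$, then
$$p_t(Z)=\sum_h\langle v_h|\bar Q_h|v_h\rangle,\qquad p_{t+1}(Z)=\sum_h\langle v_h|Z_h^\dagger Q_hZ_h|v_h\rangle .$$
Lemma 3 and (7) now give $q_1=q_0$ and
$$\Big(1+\frac tN\Big)q_{t+1}\ge q_t-\frac{2K+5t}{4N}.$$
As $q_{t+1}\le1$, it follows that $q_{t+1}\ge q_t-(2K+9t)/(4N)$. Summing over $1\le t\le T-1$ yields
$$p_{\mathrm{Haar}}\ge q_T\ge p_{\mathcal D}-\frac{(T-1)(4K+9T)}{8N}.\tag{8}$$
Exchanging acceptance and rejection gives the other direction, and (6) follows.

For the converse we use two standard tests (see [9]). Both query only the input $|0\rangle$.

*Collisions.* Measure $m=\min\{T,\lceil\sqrt N\rceil\}$ outputs in the standard basis, and accept if the results are distinct. Put $x=m(m-1)/(2N)<0.9$. Then $p_{\mathcal D}\ge1-x$ and $p_{\mathrm{Haar}}=p_{\mathcal D}/c_m\le p_{\mathcal D}/(1+x)$. The difference is $\Omega(x)=\Omega(\min\{1,T^2/N\})$.

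*Partial swaps.* Measure $n-k$ qubits of the first output and store the other $k$. Measure the same $n-k$ qubits of each later output. The first time the result matches, apply a swap test to the two remaining $k$-qubit states. A unitary box never gives the antisymmetric outcome, whereas $\mathcal D$ gives it with probability
$$\frac{K-1}{2K}\Big(1-(1-K/N)^{T-1}\Big).$$
For $K\ge2$ this is $\Omega(\min\{1,TK/N\})$. The better of the two tests proves the claim. ∎

The second test shows that even the leading constant in (6) is exact when $T\ll K$ and $TK\ll N$. We will use the following consequence of (6):
$$T\le T_*/5\quad\Longrightarrow\quad|p_{\mathrm{Haar}}-p_{\mathcal D}|<1/6.\tag{9}$$

The hard instances need not have large circuits. If a random unitary $Z$ satisfies $(1-\eta)\Omega_U\preceq\Omega_Z\preceq(1+\eta)\Omega_U$ in degree $T$, then (6) holds for $Z$ with an added error $\eta$. For constant $\eta$ and any polynomial $T$, random local circuits of polynomial size have this property [20].

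## 5 From Indistinguishability to the Complexity of Similarity Estimation

**Theorem 3.** *Let $\mu$ be output-invariant, and suppose that two of its values differ by more than $2\epsilon$. If a $(K,T)$-algorithm estimates $\mu(U,V)$ within $\epsilon$ with probability at least $2/3$ for all $U,V$, then $T>T_*/5$.*

*Proof.* Let $(U_0,V_0)$ and $(U_1,V_1)$ attain the two values, and let $W$ be Haar-random. Comparing the estimate with the midpoint of the two values distinguishes $(WU_0,WV_0)$ from $(WU_1,WV_1)$, with acceptance probabilities at least $1/3$ apart.

For fixed $i$, a query to $WU_i$ or $WV_i$ is a known gate followed by one query to $W$. This simulation needs no extra memory. If $W$ is replaced by $\mathcal D$, both simulated boxes become $\mathcal D$, whatever the value of $i$. So if $T\le T_*/5$, then by (9) both acceptance probabilities differ from one common number by less than $1/6$. This is a contradiction. ∎

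The same proof applies to any number of boxes and to general channels, including the mixtures of unitaries considered in [1].

We now show that the Schatten 2-distance attains this bound. The estimators adapt the state-overlap estimators of [21] and [9, 10].

**Theorem 4.** *With $n+k$ qubits, $f(U,V)$ can be estimated within $\epsilon$ with probability $1-\delta$ using $O(T_*\,\epsilon^{-2}\log(2/\delta))$ queries. For every fixed $0<\epsilon<1/\sqrt2$, the query complexity of estimating $d(U,V)$ within $\epsilon$ with probability $2/3$ is*
$$\Theta\big(\min\{2^{n/2},\,2^{n-k}\}\big).$$

*Proof.* In each round, draw a uniformly random state $\psi$ and an independent Haar-random unitary $W$. One query prepares $\alpha=WU\psi$ or $\beta=WV\psi$. The overlap $g=|\langle\alpha|\beta\rangle|^2$ does not depend on $W$.

We construct, from $O(T_*)$ queries, a variable $Y$ with $\mathbb E\,Y^2\le38$ and $\mathbb E[Y\mid\psi]=ag+b$, where $a\ge1/4$ and $b$ are known. By (1), the median of means over independent rounds then proves the first claim.

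Let $P_1,\dots,P_L$ be orthogonal projectors of rank $N/L$ that sum to $I$. Put $p_i=\|P_i\alpha\|^2$ and $q_i=\|P_i\beta\|^2$. Each has a beta distribution whose $j$-th moment is at most $j!/L^j$. By Hölder's inequality,
$$\mathbb E\,p_i^{\,l}q_i^{\,j-l}\le j!/L^j\qquad(0\le l\le j).\tag{10}$$

*Case $T_*=\sqrt N$.* Take $L=N$ and $m=\lfloor\sqrt N\rfloor$. Measure $m$ copies of $\alpha$ and $m$ copies of $\beta$. Let $Y$ count the pairs, one from each list, with equal results. The second moment of the Haar measure gives $a=b=m^2/(N+1)\ge1/4$. Also,
$$\mathbb E\,Y^2\le\mathbb E\Big[m^2\sum_ip_iq_i+m^3\sum_i(p_i^2q_i+p_iq_i^2)+m^4\Big(\sum_ip_iq_i\Big)^2\Big]\le2+12+24,$$
by (10) and the inequality $(\sum_ip_iq_i)^2\le N\sum_ip_i^2q_i^2$.

*Case $T_*=N/K$.* Take $L=N/K$, and let the $P_i$ measure the first $n-k$ qubits. Measure one copy of $\alpha$, obtain $i$, and store the remaining qubits. Then measure $L$ copies of $\beta$, and let $\nu$ of them give $i$. At the first match, perform a swap test on the remaining qubits, with outcome $\sigma=\pm1$. Bell measurements do this without another qubit. Set $Y=\sigma\nu$, or $Y=0$ if there is no match.

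Given $\alpha,\beta,i$ and the positions of the matches, $\sigma$ has mean $|\langle\alpha|P_i|\beta\rangle|^2/(p_iq_i)$. Hence
$$\mathbb E[Y\mid\alpha,\beta]=L\sum_i|\langle\alpha|P_i|\beta\rangle|^2 .$$
Averaging over $W$ with the identity
$$\mathbb E\,(W^\dagger P_iW)^{\otimes2}=\frac{(K^2N-K)I+(KN-K^2)\mathsf S}{N(N^2-1)}$$
gives $a=(N^2-L)/(N^2-1)\ge2/3$ and $b=N(L-1)/(N^2-1)$. By (10),
$$\mathbb E\,Y^2\le\mathbb E\sum_ip_i(Lq_i+L^2q_i^2)\le8 .$$

Finally, $d$ is a uniformly continuous function of $f\in[0,1]$, which gives the upper bound for $d$. It takes the values $0$ and $\sqrt2$, so Theorem 3 gives the lower bound. ∎

## 6 Applications to Quantum Learning and Testing

Throughout this section, algorithms must succeed with probability at least $2/3$.

We begin with the learning tasks of [1]. If the hypothesis is a known circuit, it can be inverted, and the loss $d$ is easy to estimate. The situation changes when the hypothesis is itself run on an uncharacterized device.

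**Corollary 1.** *Let $U$ and $V$ be black boxes, and let $n+k$ qubits be available.*

1. *Suppose that $V=UR(\xi)$ for a known ansatz $R$. Deciding between any two given values of $\xi$ requires more than $T_*/5$ queries.*
2. *Deciding whether $U^2=V$ or $d(U^2,V)=\sqrt2$ takes $\Theta(T_*)$ queries.*

*Proof.* For the first claim, use the proof of Theorem 3 with the pairs $(I,R(\xi_0))$ and $(I,R(\xi_1))$.

For the second, let $W$ be Haar-random and let $Z$ be a fixed traceless unitary. The pairs $(W,W^2)$ and $(W,W^2Z)$ have opposite answers. Each query is simulated with at most two queries to $W$, and every box becomes $\mathcal D$ when $W$ is replaced by $\mathcal D$. So (9) forces $2T>T_*/5$. Theorem 4, applied to $U^2$ and $V$, gives the upper bound. ∎

The next corollary removes the reset assumption from the theorem of [9], and determines the exponent in the bound of [13].

**Corollary 2.** *With $k$ qubits of persistent quantum memory, deciding whether an $n$-qubit state is pure or maximally mixed takes $\Theta(T_*)$ copies. With $n+k$ qubits, deciding whether a channel is unitary or completely depolarizing takes $\Theta(T_*)$ queries.*

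*Proof.* The lower bound for channels is (9). A purity tester yields a channel tester, by resetting $X$ to $|0\rangle$ before each query. So the lower bound passes to states, and the $O(T_*)$ purity tester of [9, Theorem 7] passes to channels. ∎

It also follows that the linear space overhead in [2, 3] cannot be avoided.

**Corollary 3.** *There is a decision problem on two $n$-qubit unitaries, invariant under their global phases, that is solved with $n+1$ qubits and $O(1)$ controlled forward queries. Any solution with $T\le2^{n/2}/5$ uncontrolled forward queries uses at least $2n-\log_2(5T)$ qubits.*

*Proof.* The problem is to decide whether $f(U,V)$ is $0$ or $1$. The controlled algorithm is given in Section 2. Without control, either $k>n$ or Theorem 3 gives $T>N/(5K)$. ∎

Finally, we consider dynamics with a time-reversal symmetry. Let $J_0=i\sigma_y\otimes I_{N/2}$. The circular orthogonal and circular symplectic ensembles, studied in [7], are the laws of $U^\top U$ and $J_0U^\top J_0^{-1}U$ for Haar-random $U$. The orthogonal and compact symplectic groups, studied in [4], consist of the unitaries $H$ with $HJH^\top=J$, for $J=I$ and $J=J_0$ respectively.

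**Theorem 5.** *Let a single box be drawn from either circular ensemble, or from the Haar measure on either group. The acceptance probability of any $(K,T)$-algorithm differs from $p_{\mathcal D}$ by $O(T(K+T)/N)$. Consequently, distinguishing any two of these four ensembles, or any one of them from the Haar unitary ensemble, requires $\Omega(T_*)$ queries.*

*Proof.* A query to a circular ensemble consists of one query to $U$, one query to $U^\top$, and known gates. Theorem 2 therefore applies with $2T$ queries. The two groups are treated in Appendix A. ∎

Aharonov, Cotler and Qi [4] identify the group with $O(1)$ queries using two $n$-qubit registers. Both of their exponential separations thus persist against fully coherent algorithms on $(2-\gamma)n$ qubits, for every fixed $\gamma\in(0,1]$.

## 7 Concluding Remarks

We determined how many forward queries are needed to compare two black-box operations at constant precision, for every memory size between $n$ and $2n$ qubits. The normalized Schatten 2-distance is, up to a constant factor, as cheap as any nontrivial output-invariant measure. Without control or inversion, however, it can be estimated efficiently only on a machine of almost twice the size of the system. The same argument settles purity and unitarity testing with persistent memory.

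We did not determine the optimal dependence on the precision $\epsilon$. For states it is known when the memory is cleared after every second copy [11]. Extending that result to the present model appears to require a version of Lemma 3 for relative entropy. We also do not claim that the lower bound for distinguishing the symmetry classes in Theorem 5 is tight.

## References

[1] Y. Chen, H. Miyahara, L.-S. Bouchard, V. Roychowdhury. Quantum approximation of normalized Schatten norms and applications to learning. arXiv:2206.11506.

[2] L. Sheridan, D. Maslov, M. Mosca. Approximating fractional time quantum evolution. *J. Phys. A* 42, 185302 (2009).

[3] E. Tang, J. Wright. Are controlled unitaries helpful? arXiv:2508.00055.

[4] D. Aharonov, J. Cotler, X.-L. Qi. Quantum algorithmic measurement. *Nat. Commun.* 13, 887 (2022).

[5] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.

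[6] K. Chen, Q. Wang, P. Long, M. Ying. Unitarity estimation for quantum channels. arXiv:2212.09319.

[7] Z. Liu, Z. Du, Y. Tang, Z.-W. Liu, J. Eisert, I. Roth. Efficient certification of time-reversal symmetry requires entanglement. arXiv:2610.01555.

[8] S. Chen, W. Gong. Efficient Pauli channel estimation with logarithmic quantum memory. arXiv:2309.14326.

[9] S. Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.

[10] W. Gong, J. Haferkamp, Q. Ye, Z. Zhang. On the sample complexity of purity and inner product estimation. arXiv:2410.12712.

[11] Z. Li, M. Liu, C. Tian, S. Qin, J. C. S. Lui. Optimal sample complexity of purity estimation and purest state identification with limited quantum memory. arXiv:2611.36429.

[12] Y. Tao, H. Shen. Structural lower bounds for quantum property estimation with persistent memory. arXiv:2611.05792.

[13] S. Arunachalam, L. Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444.

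[14] J. Tomiyama. On the transpose map of matrix algebras. *Proc. Amer. Math. Soc.* 88, 635–638 (1983).

[15] A. Kay, D. Kaszlikowski, R. Ramanathan. Optimal cloning and singlet monogamy. *Phys. Rev. Lett.* 103, 050501 (2009).

[16] H. He, G. Vidal. Disentangling theorem and monogamy for entanglement negativity. arXiv:1401.5843.

[17] L. Lyu. Quantum negativity is monogamous. arXiv:2611.40361.

[18] A. W. Harrow. Approximate orthogonality of permutation operators, with application to quantum information. arXiv:2309.00715.

[19] F. Ma, H.-Y. Huang. How to construct random unitaries. arXiv:2410.10116.

[20] F. G. S. L. Brandão, A. W. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Commun. Math. Phys.* 346, 397–434 (2016).

[21] A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. STOC 2022.

[22] R. Brauer. On algebras which are connected with the semisimple continuous groups. *Ann. of Math.* 38, 857–872 (1937).

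[23] M. Fannes, B. Nachtergaele, R. F. Werner. Finitely correlated states on quantum spin chains. *Commun. Math. Phys.* 144, 443–490 (1992).

## Appendix A: Theorem 5 Supplement

Let $H$ be Haar-random in the group defined by $J$. We may assume that $T^2\le N/16$, since the claim is otherwise trivial. Then $c_t\le2$ for all $t\le T$.

Put $|\omega\rangle=\sum_{x,y}J_{xy}|x,y\rangle$ and $e=|\omega\rangle\langle\omega|$. The following facts are immediate:

- $(H\otimes H)\omega=\omega$ and $\mathsf S\omega=\pm\omega$.
- $e/N$ is a real projector, and either partial trace of $e$ is $I$.
- The partial transpose of $e$ is unitary.
- On three systems, $\|e_{12}e_{13}\|=N$.

Let $P$ project onto the common kernel of the operators $e_{rs}$, $r<s$, in $(\mathbb C^N)^{\otimes T}$. It is real and commutes with the permutations and with $H^{\otimes T}$. We show that Lemma 2 survives on the range of $P$, and that a bounded-memory algorithm has little weight outside this range.

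**Step 1: comparison with the Gaussian.** By Brauer's theorem [22], the operators that commute with all $H^{\otimes T}$ are spanned by products of permutations and operators $e_{rs}$. The map $\mathcal T_H$ is the orthogonal projection onto this span. Any such product containing some $e_{rs}$ is annihilated by $P$.

Put $C'=\sum_\pi\operatorname{Tr}(\pi P)\,\pi P$. Then
$$N^TP\,\mathcal T_G(PYP)\,P=\sum_\pi\operatorname{Tr}(\pi^{-1}PY)\,\pi P=C'\,\mathcal T_H(Y).$$
For the last equality, both sides are $C'Y$ if $Y$ is a permutation. Both vanish if $Y$ is a product containing some $e_{rs}$, or if $Y$ is orthogonal to the span.

The operator $\sum_\pi\operatorname{Tr}(\pi(I-P))\pi$ is positive semidefinite, since it is the partial trace of $\sum_\pi\pi\otimes\pi\succeq0$ against $I-P$. With $C$ as in Lemma 2, this gives $C'\preceq CP\preceq N^Tc_TI$. Passing to Choi matrices as in that lemma,
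$$(P\otimes P)\,\Omega_G\,(P\otimes P)\preceq c_T\,\Omega_H .$$
So a form $v$ of degree $T$ with coefficient state $\Psi$ satisfies $c_T\,\mathbb E\|v(H)\|^2\ge\|P_AP_B\Psi\|^2$. Here $P_A$ and $P_B$ denote $P$ on $A_1\cdots A_T$ and on $B_1\cdots B_T$.

Run the algorithm with $G$ as in Theorem 2. Write $\langle O\rangle_t=\sum_h\langle\Psi_h|O|\Psi_h\rangle$, where $h$ ranges over the transcripts after the instrument that follows query $t$, and $\Psi_h$ is the coefficient state of $v_h$. Summing the last inequality over accepting transcripts shows that the acceptance probability $p_H$ satisfies
$$p_H\ge q_T-\langle I-P_A\rangle_T-\langle I-P_B\rangle_T.\tag{11}$$

**Step 2: a spectral gap.** We use the argument of [23]. Any two projectors satisfy $\Pi_1\Pi_2+\Pi_2\Pi_1\succeq-\|\Pi_1\Pi_2\|(\Pi_1+\Pi_2)$. Let $F=\sum_{r<s}e_{rs}/N$. Each of its terms commutes with all but at most $2T$ others, and its product with each of those has norm $1/N$. Hence $F^2\succeq(1-2T/N)F\succeq F/2$, and so $I-P\preceq2F$.

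Define
$$\alpha_t=\sum_{r<s\le t}\langle e_{A_rA_s}\rangle_t,\qquad\beta_t=\sum_{r<s\le t}\langle e_{B_rB_s}\rangle_t,\qquad\gamma_t=\sum_{s\le t}\langle e_{A_sX}\rangle_t .$$
Then (11) gives
$$p_H\ge q_T-\frac{2(\alpha_T+\beta_T)}N.\tag{12}$$

**Step 3: growth per query.** All three quantities vanish at $t=0$, and $\langle I\rangle_t\le2$ as in (7). Instruments on $XM$ do not change $\alpha_t$ or $\beta_t$.

First apply (4) to $O=\sum_{r<s\le t+1}e_{A_rA_s}$. This operator is positive and commutes with every $\mathsf S_{A_sA_{t+1}}$, while $\langle\Phi|\mathsf S_{B_sB_{t+1}}|\Phi\rangle=I/N$. Therefore
$$\alpha_{t+1}\le\Big(1+\frac tN\Big)(\alpha_t+\gamma_t).$$

Next apply (4) to $O=\sum_{r<s\le t+1}e_{B_rB_s}$. The terms with $s\le t$ contribute at most $(1+t/N)\beta_t$, in the same way. For the other terms, contraction with $\Phi$ acts as $N^{-1}\operatorname{Tr}_{B_{t+1}}$. We have $\operatorname{Tr}_{B_{t+1}}e_{B_rB_{t+1}}=I$ and
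$$\operatorname{Tr}_{B_{t+1}}\big(e_{B_rB_{t+1}}\mathsf S_{B_sB_{t+1}}\big)=\begin{cases}\pm I,&r=s,\\ e_{B_rB_s},&r\ne s.\end{cases}$$
These operators commute with the swaps of the $A$ systems, so
$$\beta_{t+1}\le\Big(1+\frac{t+2}N\Big)\beta_t+\frac{4t}N.$$

Finally, fix a transcript $h$ before query $t+1$. Let $\mathcal N$ be the channel on $XM$ obtained by summing the next instrument over its outcomes, and put $O_s=\mathcal N^\dagger(e_{A_sX}\otimes I_M)$. The contribution of $h$ to $\gamma_{t+1}$ is (4) with $O=\sum_{s\le t+1}O_s$.

Since $\mathcal N^\dagger$ is unital and completely positive, $O_s^{\top_{A_s}}$ is a contraction. This has two consequences.

- Each $\operatorname{Tr}_X(O_s)/N$ equals $Q_s^\Gamma$ for a contraction $Q_s$ on $MA_s$. By (5) and Theorem 1, the identity term in (4) is at most $(K+3T/2)\|\Psi_h\|^2$.
- By Lemma 1, $\|O_s^{\top_X}\|=\|(O_s^{\top_{A_s}})^\Gamma\|\le K$. By (5), each of the other $t(t+1)$ terms has modulus at most $(K/N)\|\Psi_h\|^2$.

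Summing over $h$ gives $\gamma_{t+1}\le2(K+3T/2+T^2K/N)=O(K+T)$.

Since $T^2\le N/16$, the products of the growth factors in the two recursions are bounded by a constant. Hence $\alpha_T=O(T(K+T))$ and $\beta_T=O(T^2/N)$. Combining (12) with (8),
$$p_H\ge p_{\mathcal D}-O\big(T(K+T)/N\big).$$
Exchanging acceptance and rejection completes the proof. ∎
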